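# STRONG α-WELL-POSEDNESS OF OPTIMIZATION PROBLEMS WITH VARIATIONAL INEQUALITY CONSTRAINTS BEYOND STRONG MONOTONICITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Del Prete, Lignola and Morgan proved strong α-well-posedness of optimization problems with variational inequality constraints in reflexive Banach spaces. They assumed a uniformly bounded, strongly monotone operator and α at most twice its modulus. We remove the bounds on the operator and on α, and replace strong monotonicity by coercivity and a condition of type $(S)_+$. The latter is necessary if all bounded constraint sets and right-hand sides are allowed.

We then consider coercive operators that are only monotone and hemicontinuous, and need not be gradients. Suppose that the data are continuous in the parameter, uniformly on bounded sets, and that the parameter space is a metrizable C-space, for instance a finite-dimensional one. For a generic continuous right-hand side, the problem is then strongly α-well-posed in the generalized sense, simultaneously for all α and all lower semicontinuous equicoercive objectives that are bounded below and have finite optimal value. No other metrizable parameter space has this property for all such data.

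*Key words and phrases:* Variational Inequalities, Equilibrium Constraints, Well-Posedness, Monotonicity, Genericity, C-Spaces.

*Mathematics Subject Classification.* 49J40, 49K40, 47H05, 54C65.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space, $(X,\tau)$ a topological space, $A:X\times E\to E^*$ an operator, and $H$ a set-valued function from $X$ to $E$ with nonempty closed convex values. For $x\in X$ and $q\in E^*$, let $T(x,q)$ be the solution set of the variational inequality

$$u\in H(x),\qquad \langle A(x,u)-q,u-v\rangle\le 0\quad\forall v\in H(x).$$

We call a continuous map $p:X\to E^*$ a *load*. Taking $q=p(x)$ gives a family of variational inequalities $(\mathbf{VI})_p$, and the problem

$$(\mathrm{OPVIC})_p\qquad\qquad \inf_{x\in X}\ \inf_{u\in T(x,p(x))} f(x,u).$$

Del Prete, Lignola and Morgan [5], continuing [15], introduced α-well-posedness for these problems with $p=0$. Their main sufficient condition [5, Proposition 3.10 and Theorem 5.3] gives strong convergence of approximating sequences. Besides continuity and compactness assumptions, it requires $A$ to be uniformly bounded and strongly monotone with modulus $\beta$, and $\alpha\le2\beta$.

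Later papers extended these notions to other problems and gave metric characterizations and criteria based on existence and uniqueness (see for example [8], [9], [16]). Strong monotonicity remains a usual hypothesis for such constraints [4]. Without a substitute, strong convergence fails in infinite dimensions (Remark 5.5).

We obtain three results under the monotonicity, continuity and coercivity assumptions (A1)–(A4) of Section 2.

- The theorem of [5] holds for every $\alpha\ge0$ and every load, with no bound on $A$, and with a condition (S) of type $(S)_+$ in place of strong monotonicity (Theorem 5.2). Condition (S) is necessary if the lower-level conclusion is to hold for all bounded constraint sets and all loads (Proposition 3.2).
- Our main result dispenses with (S). Let $X$ be a metrizable C-space, and let the data be continuous in $x$ uniformly on bounded sets. Then a generic load gives strong α-well-posedness in the generalized sense at *every* $x$, and hence for *every* admissible objective (Theorems 3.6 and 5.3). If $H$ is constant and $x$ enters $A$ additively, $X$ may be any metrizable space.
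- For general data, the C-spaces are exactly the metrizable spaces on which this generic result holds (Theorem 5.4).

The sufficiency of (S) adapts classical arguments of Mosco [17] and Browder [3]. When $X$ is a point, the generic result follows from Kenderov's theorem on generic continuity of monotone operators ([14], [18]). The parametric variational principles of Georgiev [11], [12] and of Deville and Procházka [6] obtain continuously varying solutions through perturbations that are nonlinear in the unknown. Topalova and Zlateva [20] obtain well-posed minimum problems for a residual set of parameters. Gaumont, Kamburova and Revalski [10] perturb the objective of a constrained supinf problem.

Here only the right-hand side is perturbed, so the operator gains no monotonicity. No parameter is excluded, which matters because the upper level may select an exceptional one. Moreover, the lower level need not have an objective or a value function. The main step, which to our knowledge is new, shows from monotonicity alone that the exceptional right-hand sides form a countable union of Z-sets.

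Section 2 contains the definitions and the a priori estimates. Parametric variational inequalities are treated in Section 3. In Section 4 a family of linear minimum problems shows that property C is necessary. The results on OPVIC are in Section 5.

## 2. DEFINITIONS AND BACKGROUND

The letters $s$ and $w$, and the arrows $\to$ and $\rightharpoonup$, refer to strong and weak convergence. We use the following assumptions.

**(A1)** For every $x$, $A(x,\cdot)$ is monotone on $E$ and hemicontinuous on $H(x)$.

**(A2)** For every $u\in E$, $A(\cdot,u)$ is continuous from $X$ to $(E^*,s)$.

**(A3)** $H$ is $w$-closed and $s$-lower semicontinuous. That is, if $x_n\to x$, then weak limits of sequences $u_n\in H(x_n)$ belong to $H(x)$, and every $v\in H(x)$ is the strong limit of some $v_n\in H(x_n)$.

**(A4)** If $x_n\to x$, $u_n,v_n\in H(x_n)$, $(v_n)_n$ converges strongly and $\|u_n\|\to\infty$, then
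$$\langle A(x_n,u_n),u_n-v_n\rangle/\|u_n\|\to+\infty .$$

The coercivity condition (A4) is vacuous when $H$ is $w$-subcontinuous, as is assumed in [5]. We also consider two conditions at a point $x\in X$.

**(S)** If $x_n\to x$, $u_n\in H(x_n)$, $u_n\rightharpoonup u$ and $\limsup_n\langle A(x_n,u_n),u_n-u\rangle\le0$, then $u_n\to u$.

**(U)** If $x_n\to x$ and $D\subseteq E$ is bounded, the following quantities tend to $0$ (with $\sup\emptyset=0$):
$$\sup_{u\in D}\|A(x_n,u)-A(x,u)\|,\qquad \sup_{u\in D\cap H(x)}\operatorname{dist}(u,H(x_n)),\qquad \sup_{u\in D\cap H(x_n)}\operatorname{dist}(u,H(x)).$$

Condition (U) concerns only the dependence on the parameter. For instance, let $H$ be the unit ball of $\ell^2$ and $A(x,u)=L(x)u$, where $L(x)$ is skew-adjoint and norm continuous in $x$. Then (A1)–(A4) and (U) hold, (S) fails, and $A(x,\cdot)$ is not a gradient unless it vanishes.

**Definition 2.1.** [5] Let $\alpha\ge0$ and $x_n\to x$. A sequence $(u_n)_n$ is *α-approximating* for $(\mathbf{VI})_p$, with respect to $(x_n)_n$, if there are positive numbers $\varepsilon_n$ decreasing to $0$ such that

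$$u_n\in H(x_n),\qquad\langle A(x_n,u_n)-p(x_n),u_n-v\rangle-\frac\alpha2\|u_n-v\|^2\le\varepsilon_n\quad\forall v\in H(x_n).\tag{2.1}$$

The family is *parametrically strongly α-well-posed in the generalized sense* if every $T(x,p(x))$ is nonempty and every such sequence has a subsequence converging strongly to a point of $T(x,p(x))$. It is *parametrically strongly α-well-posed* if, in addition, these sets are singletons. In that case the whole sequence converges.

For $u\in H(x)$ we define the residual

$$r(x,q,u)=\sup_{v\in H(x)}\frac{\langle A(x,u)-q,u-v\rangle}{1+\|u-v\|}.$$

It is nonnegative and 1-Lipschitz in $q$.

**Lemma 2.1.** *Let $x_n\to x$ and $u_n\in H(x_n)$. If $(u_n)_n$ is α-approximating for $(\mathbf{VI})_p$, then $r(x_n,p(x),u_n)\to0$. The converse holds if $\alpha>0$ or if $H(X)$ is bounded.*

*Proof.* Since $p(x_n)\to p(x)$, we may work with $r_n=r(x_n,p(x_n),u_n)$. Suppose that (2.1) holds with $\varepsilon_n\le1$. Given $v\in H(x_n)$, apply it to $u_n+t(v-u_n)$ with $t=\sqrt{\varepsilon_n}/(1+\|u_n-v\|)$. This gives
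$$t\langle A(x_n,u_n)-p(x_n),u_n-v\rangle\le(1+\alpha/2)\varepsilon_n ,$$
so $r_n\le(1+\alpha/2)\sqrt{\varepsilon_n}$.

Conversely, the left side of the inequality in (2.1) is at most $r_n+r_n^2/(2\alpha)$ if $\alpha>0$. It is at most $r_n(1+\operatorname{diam}H(X))$ if $H(X)$ is bounded. □

The next lemma is a variant of a standard proof of the local boundedness of monotone operators. It replaces the uniform bound assumed in [5].

**Lemma 2.2.** *Let every $A(x,\cdot)$ be monotone on $E$ and let (A2) hold. Suppose that $x_n\to x$, $v_n\to v$, $(u_n)_n$ is bounded and $\sup_n\langle A(x_n,u_n),u_n-v_n\rangle<\infty$. Then $(A(x_n,u_n))_n$ is bounded.*

*Proof.* Put $a_n=A(x_n,u_n)$. For each $z\in E$, monotonicity and (A2) give a constant $C_z$ such that

$$\langle a_n,z\rangle\le\langle a_n,u_n-v\rangle-\langle A(x_n,v+z),u_n-v-z\rangle\le C_z+\|a_n\|\,\|v_n-v\|.$$

By the uniform boundedness principle, $\|a_n\|\le C(1+\|a_n\|\,\|v_n-v\|)$ for some $C$. Hence $\|a_n\|\le2C$ for large $n$. □

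**Lemma 2.3.** *Assume (A1)–(A4).*

i) *Every $T(x,q)$ is nonempty.*

ii) *If $x_n\to x$, $(q_n)_n$ is bounded, $u_n\in H(x_n)$ and $r(x_n,q_n,u_n)\to0$, then $(u_n)_n$ and $(A(x_n,u_n))_n$ are bounded.*

iii) *If moreover $q_n=q$ and $u_n\rightharpoonup u$, then $u\in T(x,q)$ and $\limsup_n\langle A(x_n,u_n),u_n-u\rangle\le0$.*

*Proof.* Part i) is the classical existence theorem for monotone, hemicontinuous, coercive operators (see [2]).

Put $a_n=A(x_n,u_n)$. Take $v\in H(x)$ and $v_n\in H(x_n)$ with $v_n\to v$. Then

$$\langle a_n-q_n,u_n-v_n\rangle\le r(x_n,q_n,u_n)(1+\|u_n-v_n\|).$$

By (A4), $(u_n)_n$ is bounded, and by Lemma 2.2 so is $(a_n)_n$. This proves ii).

In case iii) it follows that $\limsup_n\langle a_n-q,u_n-v\rangle\le0$ for every $v\in H(x)$. Since $u\in H(x)$ by (A3), the choice $v=u$ gives the last assertion. Monotonicity and (A2) give $\langle A(x,v)-q,u-v\rangle\le0$ for all $v\in H(x)$. Thus $u\in T(x,q)$ by Minty's Lemma. □

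**Definition 2.2.** A load $p$ is *regular* if, whenever $x_n\to x$, $u_n\in H(x_n)$ and $r(x_n,p(x),u_n)\to0$, the sequence $(u_n)_n$ has a strongly convergent subsequence.

Under (A1)–(A4), Lemmas 2.1 and 2.3 show that *$p$ is regular if and only if $(\mathbf{VI})_p$ is parametrically strongly α-well-posed in the generalized sense for one $\alpha>0$, and then this holds for all $\alpha\ge0$.*

**Definition 2.3.** A metrizable space $X$ is a *C-space*, or has *property C* [1], if for every sequence $(\omega_n)_n$ of open covers there are families $\mathcal V_n$ of pairwise disjoint open sets such that each member of $\mathcal V_n$ lies in a member of $\omega_n$ and $\bigcup_n\mathcal V_n$ covers $X$.

A closed subset $B$ of a Banach space $Y$ is a *Z-set* if, for every $m$, the maps with values in $Y\setminus B$ are dense in $C([0,1]^m,Y)$.

Every finite-dimensional or countable-dimensional metrizable space is a C-space [1]. The Hilbert cube is not. We shall use two published results.

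- (Uspenskij [22, Theorem 1.3].) Let $X$ be a paracompact C-space, $Y$ a topological space and $\Omega\subseteq X\times Y$ an open set. Suppose that each fibre $\{y:(x,y)\in\Omega\}$ is nonempty and *aspherical*, that is, every continuous map of a sphere into it extends to a map of the ball into it. Then $\Omega$ contains the graph of a continuous map $X\to Y$.
- (Toruńczyk [21].) If $B$ is a Z-set in a Banach space $Y$, there is a continuous map $h:Y\times[0,1]\to Y$ with $h(y,0)=y$ and $h(y,t)\notin B$ for all $y\in Y$ and $t>0$.

For metrizable $X$, we give the space $C(X,E^*)$ of loads the *fine topology*. Its basic neighbourhoods are the sets $\{p':\|p'(x)-p(x)\|<\varepsilon(x)\ \forall x\}$, with $\varepsilon$ continuous and positive. It is a Baire space, by the usual argument with nested neighbourhoods and uniform limits. For compact $X$ this is the topology of uniform convergence.

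## 3. PARAMETRICALLY α-WELL-POSED VARIATIONAL INEQUALITIES

We begin with the operators for which no perturbation is needed.

**Proposition 3.1.** *Assume (A1)–(A4), and (S) at every point. Then every load is regular. If each $A(x,\cdot)$ is also strictly monotone, then $(\mathbf{VI})_p$ is parametrically strongly α-well-posed for every load $p$ and every $\alpha\ge0$.*

*All these hypotheses hold if (A1)–(A3) hold and $A(x,\cdot)$ is strongly monotone on $E$ with a modulus $\beta>0$ independent of $x$.*

*Proof.* A sequence as in Definition 2.2 is bounded by Lemma 2.3 ii). Any weakly convergent subsequence converges strongly, by Lemma 2.3 iii) and (S). Strict monotonicity gives uniqueness of solutions.

In the strongly monotone case, (S) follows from (A2) and
$$\beta\|u_n-u\|^2\le\langle A(x_n,u_n)-A(x_n,u),u_n-u\rangle .$$
Condition (A4) follows from
$$\langle A(x_n,u_n),u_n-v_n\rangle\ge\beta\|u_n-v_n\|^2-\|A(x_n,v_n)\|\,\|u_n-v_n\|,$$
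because $(A(x_n,v_n))_n$ is bounded by Lemma 2.2. □

**Proposition 3.2.** *Let every $A(x,\cdot)$ be monotone on $E$ and let (A2) hold. Suppose that $(\mathbf{VI})_p$ is parametrically strongly 0-well-posed in the generalized sense for every constant bounded $H$ and every constant load. Then (S) holds at every point, for every $H$. If the solutions of these problems are also unique, each $A(x,\cdot)$ is strictly monotone.*

*Proof.* Suppose that (S) fails. Then there are $x_n\to x$ and $u_n\rightharpoonup u$ with $\inf_n\|u_n-u\|>0$, such that $a_n=A(x_n,u_n)$ satisfies $\limsup_n\langle a_n,u_n-u\rangle\le0$. By Lemma 2.2 we may assume that $a_n\rightharpoonup q$. Choosing a further subsequence inductively, we arrange that
$$|\langle a_n-q,u_m-u\rangle|\le1/\max\{m,n\}\qquad(m\ne n).$$
Let $K$ be the closed convex hull of the $u_m$. Then
$$\sup_{v\in K}\langle a_n-q,u_n-v\rangle\le\max\{0,\ \langle a_n-q,u_n-u\rangle+1/n\}\to0 .$$
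So $(u_n)_n$ is 0-approximating for $H\equiv K$ and $p\equiv q$. It has no strongly convergent subsequence, a contradiction.

Finally, if $\langle A(x,u)-A(x,v),u-v\rangle=0$, then both $u$ and $v$ are solutions at $x$ for $H\equiv[u,v]$ and $p\equiv A(x,u)$. □

Thus, when (S) fails, some load is not regular for some $H$. We now show that, under (U) and property C, such loads are exceptional for every $H$. The following lemma is the main step. The pieces $B_v$ in its proof are in the spirit of the angle-small sets of Preiss and Zajíček [19], and its second step is a Baire argument of Namioka type.

**Lemma 3.3.** *Let $\delta>0$. Let $M\subseteq E^*\times E$ be closed in the product of the strong and weak topologies, and suppose that:*

a) *the set $\{z:(q,z)\in M,\ \|q\|\le\rho\}$ is bounded for every $\rho$;*

b) *for every $(q,z)\in M$, every weak neighbourhood $W$ of $z$, every finite-dimensional subspace $F\subseteq E$ and all $\rho,\eta>0$, there is $u\in W$ with $\operatorname{dist}(u,F)\ge\delta$ and*
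$$\langle q'-q,u-z'\rangle\le\eta\qquad\text{for all }(q',z')\in M\text{ with }\|q'\|\le\rho .$$

*Then the projection $B$ of $M$ on $E^*$ is a Z-set.*

*Proof.* Fix $m$, and put $Q=[0,1]^m$ and $c=\delta/(12(m+1))$. For $v\in E$ let

$$B_v=\{q:(q,z)\in M\text{ for some }z\text{ with }\|z-v\|\le c\}.$$

The sets $B$ and $B_v$ are closed, by a) and weak compactness. Hence
$$\mathcal C_v=\{g\in C(Q,E^*):g(Q)\cap B_v\neq\emptyset\}$$
is closed.

*Step 1: $\mathcal C_v$ is nowhere dense.* Maps with range in a finite-dimensional subspace are dense in $C(Q,E^*)$. Given such a map $g$ and $t>0$, we construct $g'\notin\mathcal C_v$ with $\|g'-g\|_\infty\le t$.

Choose an open cover $U_1,\dots,U_N$ of $Q$ such that $\operatorname{diam}g(U_i)\le t$ and each point lies in at most $m+1$ of the sets. Let $(\lambda_i)$ be a subordinate partition of unity. Let $I$ be the set of indices $i$ such that $\operatorname{dist}(g(\xi),B_v)\le t$ for some $\xi\in U_i$. For $i\in I$ choose $(q_i,z_i)\in M$ with

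$$\|z_i-v\|\le c,\qquad \|g(\xi)-q_i\|\le3t\quad\forall\xi\in U_i .$$

We define $u_i\in E$ and $e_i\in E^*$ for $i\in I$, in increasing order of $i$. Let $F_i$ be spanned by all the $z_j$ and by the $u_j$ with $j<i$. Let $W_i$ be the set of $u\in E$ such that

$$|\langle g(\xi)-q_i,u-z_i\rangle|\le ct\quad\forall\xi\in Q,\qquad |\langle e_j,u-z_i\rangle|\le c\quad\forall j\in I,\ j<i .$$

This is a weak neighbourhood of $z_i$, since the functionals involved form a bounded subset of a finite-dimensional space. By b) there is $u_i\in W_i$ with $\operatorname{dist}(u_i,F_i)\ge\delta$ and

$$\langle q'-q_i,u_i-z'\rangle\le ct\qquad\text{for all }(q',z')\in M\text{ with }\|q'\|\le\|g\|_\infty+t.\tag{3.1}$$

By the Hahn–Banach theorem there is $e_i$ of norm one that vanishes on $F_i$ and satisfies $\langle e_i,u_i\rangle\ge\delta$. Consequently, for $i,j\in I$,

$$\langle e_j,u_i-z_i\rangle\ \begin{cases}\ge-c,& j<i,\\ \ge\delta,& j=i,\\ =0,& j>i.\end{cases}\tag{3.2}$$

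Put $g'=g+t\sum_{j\in I}\lambda_je_j$, so that $\|g'-g\|_\infty\le t$. Suppose that $q'=g'(\xi)\in B_v$ for some $\xi$, and take $z'$ with $(q',z')\in M$ and $\|z'-v\|\le c$. Then $\operatorname{dist}(g(\xi),B_v)\le t$, so every index $i$ with $\lambda_i(\xi)>0$ belongs to $I$. Choose one with $\lambda_i(\xi)\ge1/(m+1)$. Since $u_i\in W_i$, (3.2) gives

$$\langle q'-q_i,u_i-z_i\rangle\ge-ct+t\Big(\frac{\delta}{m+1}-c\Big)=10ct .$$

On the other hand, $\|q'-q_i\|\le4t$ and $\|z'-z_i\|\le2c$. So (3.1) gives

$$\langle q'-q_i,u_i-z_i\rangle=\langle q'-q_i,u_i-z'\rangle+\langle q'-q_i,z'-z_i\rangle\le9ct .$$

This contradiction shows that $g'\notin\mathcal C_v$.

*Step 2: maps avoiding $B$ are dense.* Otherwise there is a closed ball $\mathcal U_1$ in $C(Q,E^*)$, of positive radius, all of whose members meet $B$. Given a ball $\mathcal U_k\subseteq\mathcal U_1$ with centre $g_k$, choose $\xi_k\in Q$ and $z_k$ with $(g_k(\xi_k),z_k)\in M$. Let $V_k$ be a finite $c/2$-net of $\operatorname{conv}\{z_1,\dots,z_k\}$. By Step 1 there is a closed ball $\mathcal U_{k+1}\subseteq\mathcal U_k$, of positive radius at most $1/k$, disjoint from $\mathcal C_v$ for all $v\in V_k$.

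The centres converge uniformly to some $g\in\bigcap_k\mathcal U_k$. By a), along a subsequence $\xi_k\to\xi$ and $z_k\rightharpoonup z$, and then $(g(\xi),z)\in M$. By Mazur's theorem, $z$ lies within $c/2$ of $\operatorname{conv}\{z_1,\dots,z_k\}$ for some $k$. Thus $\|z-v\|\le c$ for some $v\in V_k$, so $g\in\mathcal C_v$. This contradicts $g\in\mathcal U_{k+1}$. □

For the rest of this section, $X$ is metrizable with metric $d$. For $\kappa>0$ put

$$N(x,q,\kappa)=\{u:\ u\in H(y)\text{ and }r(y,q,u)<\kappa\text{ for some }y\text{ with }d(y,x)<\kappa\}.$$

Let $\Sigma_\delta$ be the set of pairs $(x,q)$ such that, for every $\kappa>0$ and every finite-dimensional subspace $F\subseteq E$, some $u\in N(x,q,\kappa)$ has $\operatorname{dist}(u,F)\ge\delta$. We write $\Sigma_\delta(x)=\{q:(x,q)\in\Sigma_\delta\}$.

**Lemma 3.4.** *Assume (A1)–(A4). Each $\Sigma_\delta$ is closed. A load is regular if and only if its graph is disjoint from $\Sigma_{1/k}$ for all $k\in\mathbb N$. If (S) holds at $x$, then $\Sigma_\delta(x)=\emptyset$.*

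*Proof.* Closedness follows from the inclusion

$$N(x',q',\kappa/2)\subseteq N(x,q,\kappa)\qquad\text{if }d(x,x')<\kappa/2\text{ and }\|q-q'\|<\kappa/2.\tag{3.3}$$

If $(x,q)\in\Sigma_\delta$, choose inductively $u_n\in N(x,q,1/n)$ at distance at least $\delta$ from the span of $u_1,\dots,u_{n-1}$. We obtain $x_n\to x$ and $u_n\in H(x_n)$ with $r(x_n,q,u_n)\to0$ and with no strongly convergent subsequence. By Lemma 2.3 this is impossible if (S) holds at $x$. It also shows that no regular load has $p(x)=q$.

Conversely, suppose that $(x,q)$ lies in no $\Sigma_{1/k}$. Let $x_n\to x$, $u_n\in H(x_n)$ and $r(x_n,q,u_n)\to0$. The sequence $(u_n)_n$ is bounded, and for each $k$ it eventually lies within $1/k$ of a finite-dimensional subspace. Hence it is totally bounded. □

**Proposition 3.5.** *Assume (A1)–(A4). If (U) holds at $x$, then $\Sigma_\delta(x)$ is a Z-set in $E^*$ for every $\delta>0$.*

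*Proof.* Lemma 2.3 ii) implies that, for each $\rho$, the set $\bigcup_{\|q\|\le\rho}N(x,q,\kappa)$ is bounded when $\kappa$ is small. We claim that for all $\rho,\eta>0$ there is $\kappa>0$ such that

$$\langle q-q',u-u'\rangle\ge-\eta\quad\text{if }\|q\|,\|q'\|\le\rho,\ u\in N(x,q,\kappa),\ u'\in N(x,q',\kappa).\tag{3.4}$$

Otherwise there are $x_n,x_n'\to x$, bounded sequences $(q_n)_n$ and $(q_n')_n$, and points $u_n\in H(x_n)$, $u_n'\in H(x_n')$ such that $r(x_n,q_n,u_n)\to0$, $r(x_n',q_n',u_n')\to0$ and $\langle q_n-q_n',u_n-u_n'\rangle<-\eta$.

By Lemma 2.3, the sequences $u_n$, $u_n'$, $a_n=A(x_n,u_n)$ and $a_n'=A(x_n',u_n')$ are bounded. Applying (U) to both parameter sequences gives $\operatorname{dist}(u_n',H(x_n))\to0$ and $\operatorname{dist}(u_n,H(x_n'))\to0$. Therefore

$$\langle a_n-q_n,u_n-u_n'\rangle\le o(1),\qquad\langle a_n'-q_n',u_n'-u_n\rangle\le o(1).$$

Adding these inequalities and using the monotonicity of $A(x_n,\cdot)$, we get

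$$\langle q_n-q_n',u_n-u_n'\rangle\ge\langle A(x_n,u_n')-A(x_n',u_n'),u_n-u_n'\rangle-o(1).$$

The right side tends to $0$ by (U). This contradiction proves (3.4).

Let $M$ be the set of pairs $(q,z)$ such that $z$ belongs to the weak closure of

$$D(q,\kappa,F)=\{u\in N(x,q,\kappa):\operatorname{dist}(u,F)\ge\delta\}$$

for every $\kappa>0$ and every finite-dimensional $F$. For fixed $q$ these sets are directed downwards, and they are bounded for small $\kappa$. By weak compactness, the projection of $M$ on $E^*$ is exactly $\Sigma_\delta(x)$.

By (3.3), $M$ is closed in the product of the strong and weak topologies. It satisfies a) of Lemma 3.3 by the first sentence of this proof. To check b), we may suppose $\rho\ge\|q\|$. Take $\kappa$ from (3.4) and any $u\in W\cap D(q,\kappa,F)$. If $(q',z')\in M$ and $\|q'\|\le\rho$, then $z'$ is in the weak closure of $N(x,q',\kappa)$. Hence (3.4) gives $\langle q-q',u-z'\rangle\ge-\eta$, and Lemma 3.3 applies. □

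**Theorem 3.6.** *Let $X$ be metrizable and assume (A1)–(A4). Suppose that one of the following holds:*

i) *$X$ is a C-space, and at each point of $X$ at least one of (S) and (U) holds;*

ii) *$H$ is constant and $A(x,u)=A_0(u)-b(x)$, where $b:X\to E^*$ is continuous.*

*Then the regular loads form a dense $G_\delta$ subset of $C(X,E^*)$. For each of them, $(\mathbf{VI})_p$ is parametrically strongly α-well-posed in the generalized sense for every $\alpha\ge0$.*

*Proof.* By Lemma 3.4 and the Baire property, it suffices to prove that the loads whose graph avoids a given $\Sigma_\delta$ form a dense open set. This set is open: for such a load $p$, the function $\min\{1,\operatorname{dist}((x,p(x)),\Sigma_\delta)\}$ is continuous and positive. To prove density, fix a load $p$ and a continuous function $\varepsilon>0$.

In case i) we use Uspenskij's theorem, in the manner of Gutev and Valov [13]. The set

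$$\Omega=\{(x,q)\notin\Sigma_\delta:\|q-p(x)\|<\varepsilon(x)\}$$

is open. By Lemma 3.4 and Proposition 3.5, each fibre has the form $U\setminus B$, with $U$ an open ball and $B$ a Z-set. In particular it is nonempty.

It is also aspherical. Indeed, a map $g$ from the boundary of a cube into $U\setminus B$ extends to a map of the cube into $U$. Approximate this extension by a map $g'$ avoiding $B$. If the approximation is close enough, $g'$ has values in $U\setminus B$, and on the boundary the linear homotopy from $g$ to $g'$ stays in $U\setminus B$. So $g$ is null-homotopic in $U\setminus B$. A continuous selection of $\Omega$ is the required load.

In case ii), (U) holds everywhere. The residual $r(y,q,u)$ depends only on $q+b(y)$ and $u$, and is 1-Lipschitz in the former. Since $b$ is continuous, $\Sigma_\delta(x)=B-b(x)$ for a set $B$ independent of $x$. By Proposition 3.5, $B$ is a Z-set. Let $h$ be given by Toruńczyk's theorem and put $g=p+b$. The open set

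$$\{(x,t)\in X\times[0,1]:\|h(g(x),t)-g(x)\|<\varepsilon(x)\}$$

contains $X\times\{0\}$. So it contains the graph of a continuous function $t:X\to(0,1]$. The load $x\mapsto h(g(x),t(x))-b(x)$ has the required properties. □

**Example 3.1.** The words "in the generalized sense" cannot be omitted. Let $E=\mathbb R$, $X=[-1,1]$, $H\equiv[-1,1]$ and $A(x,u)=x$. Every load with $|p|\le1$ has a fixed point $x$, and there $T(x,p(x))=[-1,1]$.

**Example 3.2.** When (S) fails, (A2) and (A3) cannot replace (U). Let $X=\{0\}\cup\{1/n:n\in\mathbb N\}$ and $E=\ell^2$, with unit vectors $e_n$. Put $A=0$, $H(0)=\{0\}$ and $H(1/n)=[0,e_n]$. Then (A1)–(A4) hold. For every load, $\langle p(1/n),e_n\rangle\to0$, so $(e_n)_n$ is 0-approximating. No load is regular.

## 4. PARAMETRIC MINIMUM PROBLEMS AND THE NECESSITY OF PROPERTY C

Let $d\le1$ be a compatible metric on $X$, let $X_0$ be a dense subset, and put $\Gamma=X_0\times\mathbb N$. For $\gamma=(y,n)\in\Gamma$ write $y_\gamma=y$. In the Hilbert space $E=\mathbb R\times\ell^2(\Gamma)$ define $A\equiv(1,0)$ and

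$$H(x)=\Big\{(t,z):\ z\ge0,\ \ \sum_\gamma z_\gamma\le1,\ \ \sum_\gamma d(x,y_\gamma)z_\gamma\le t\le1\Big\}.\tag{4.1}$$

These sets are convex, uniformly bounded and contain $0$. They are closed by Fatou's lemma. Adjusting only the coordinate $t$ shows that the Hausdorff distance between $H(x)$ and $H(x')$ is at most $d(x,x')$. So (A1)–(A4) hold, and (U) holds everywhere.

For a load $p=(p_0,(p_\gamma)_\gamma)$, the variational inequality at $x$ is the problem of minimizing over $H(x)$ the linear function

$$\ell_x(t,z)=(1-p_0(x))\,t-\sum_\gamma p_\gamma(x)z_\gamma .$$

**Lemma 4.1.** *Let $p$ be a regular load for these data, with $\sup_x\|p(x)\|\le1/4$. Then for every $x$ there is $\gamma$ with $d(x,y_\gamma)<2p_\gamma(x)$.*

*Proof.* If there is no such $\gamma$, then $\ell_x(t,z)\ge\frac34t-\frac12t\ge0$ on $H(x)$. Choose distinct $\gamma_n$ with $y_{\gamma_n}\to x$, and put $u_n=(d(x,y_{\gamma_n}),e_{\gamma_n})\in H(x)$. Since $p_{\gamma_n}(x)\to0$, we have $r(x,p(x),u_n)\le\ell_x(u_n)\to0$. But $(u_n)_n$ has no strongly convergent subsequence. □

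**Proposition 4.2.** *Let $X$ be a metrizable space that is not a C-space. Then $d$ can be chosen so that no load with $\sup_x\|p(x)\|\le1/4$ is regular for the data above.*

*Proof.* Let $(\omega_n)_n$ be a sequence of open covers for which Definition 2.3 fails. Choose distinct indices $n(k,j)$ for $k\ge3$ and $1\le j\le4^k$.

Every open cover of a metrizable space is refined by the open unit balls of some compatible metric [7, Chapter IX]. So for each $k$ there is a compatible metric $d_k\le1$ whose open unit balls refine all the covers $\omega_{n(k,j)}$, $j\le4^k$. Then $d=\sup_{k\ge3}2^{2-k}d_k$ is a compatible metric, and its open balls of radius $2^{2-k}$ refine these covers.

Suppose that $p$ is regular and $\sup_x\|p(x)\|\le1/4$. Define

$$g_{k,\gamma}(x)=\max\Big\{0,\ \min\{p_\gamma(x)-2^{-k},\ 2^{2-k}-d(x,y_\gamma)\}\Big\}.$$

These functions are uniformly bounded, and equicontinuous at every point. For fixed $k$ and $x$, at most $4^k$ of them are positive, since $\sum_\gamma p_\gamma(x)^2\le1$.

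At every $x$ at least one of them is positive. Indeed, take $\gamma$ from Lemma 4.1 and $k\ge3$ with $2^{-k}<p_\gamma(x)\le2^{1-k}$. Then $d(x,y_\gamma)<2^{2-k}$, so $g_{k,\gamma}(x)>0$.

For a nonempty finite set $J\subseteq\Gamma$ put

$$V_{k,J}=\Big\{x:\ \min_{\gamma\in J}g_{k,\gamma}(x)>\sup_{\gamma\notin J}g_{k,\gamma}(x)\Big\}.$$

This set is open by equicontinuity. It lies in the open ball of radius $2^{2-k}$ about $y_\gamma$, for any $\gamma\in J$.

Let $J\ne J'$ have the same cardinality, and take $\gamma\in J\setminus J'$ and $\gamma'\in J'\setminus J$. Then $g_{k,\gamma}>g_{k,\gamma'}$ on $V_{k,J}$, and the opposite inequality holds on $V_{k,J'}$. So these two sets are disjoint.

Thus $\mathcal V_{n(k,j)}=\{V_{k,J}:|J|=j\}$ is a disjoint open family refining $\omega_{n(k,j)}$. These families cover $X$, because $x\in V_{k,J}$ whenever $J=\{\gamma:g_{k,\gamma}(x)>0\}$ is nonempty. Taking the remaining $\mathcal V_n$ empty, we contradict the choice of $(\omega_n)_n$. □

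**Example 4.1.** The loads in Theorem 3.6 must be allowed to depend on $x$. Take $X=[0,1]$ and $d(x,y)=|x-y|^{1/2}$ in (4.1). For a constant load of norm at most $1/4$, the intervals $\{x:d(x,y_\gamma)<2p_\gamma\}$ have total length at most $8\sum_\gamma p_\gamma^2\le1/2$. They do not cover $X$, so the load is not regular.

## 5. α-WELL-POSEDNESS FOR OPVIC

We call $f:X\times E\to\mathbb R\cup\{+\infty\}$ *admissible* if:

- it is bounded from below and sequentially $(\tau\times s)$-lower semicontinuous;
- $(x_n)_n$ has a convergent subsequence whenever $\sup_nf(x_n,u_n)<\infty$.

The objectives of [5, Theorem 5.3], which are bounded from below, sequentially lower semicontinuous and equicoercive for $\tau\times w$, are admissible. We denote the optimal value of $(\mathrm{OPVIC})_p$ by $m_p$.

**Definition 5.1.** [5] A sequence $(x_n,u_n)_n$ is *α-approximating* for $(\mathrm{OPVIC})_p$ if (2.1) holds for some positive $\varepsilon_n$ decreasing to $0$, and $\limsup_nf(x_n,u_n)\le m_p$.

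The problem is *strongly α-well-posed in the generalized sense* if it has a solution and every such sequence has a subsequence $(\tau\times s)$-converging to a solution. It is *strongly α-well-posed* if it has a unique solution and every such sequence $(\tau\times s)$-converges to it.

In [5] the condition on $f$ is printed with a lower limit. The two readings give the same notion in the generalized sense. For convergence of whole sequences the upper limit is needed, since otherwise arbitrary feasible points could be inserted into the sequence.

**Proposition 5.1.** *Assume (A1)–(A4).*

i) *Let $p$ be regular, $f$ admissible, $m_p<\infty$ and $\alpha\ge0$. Then $(\mathrm{OPVIC})_p$ is strongly α-well-posed in the generalized sense. It is strongly α-well-posed if its solution is unique.*

ii) *Let $X$ be metrizable and let $p$ not be regular. Then there is $f\ge0$, sequentially lower semicontinuous and equicoercive for $\tau\times w$, such that $(\mathrm{OPVIC})_p$ has a unique solution and $m_p=0$, but is not strongly α-well-posed in the generalized sense for any $\alpha>0$. If $H(X)$ is bounded, this includes $\alpha=0$.*

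*Proof.* i) Any minimizing sequence of feasible points is α-approximating, so such sequences exist. Let $(x_n,u_n)_n$ be α-approximating. Along a subsequence $x_n\to x$, and then $r(x_n,p(x),u_n)\to0$ by Lemma 2.1. By regularity, a further subsequence satisfies $u_n\to u$.

Lemma 2.3 gives $u\in T(x,p(x))$, and lower semicontinuity gives $f(x,u)\le m_p$. So $(x,u)$ is a solution. The argument applies to every subsequence, which proves the last assertion.

ii) There are $x_n\to x$ and $u_n\in H(x_n)$ with $r(x_n,p(x),u_n)\to0$ and no strongly convergent subsequence. By Lemma 2.3 we may suppose that $u_n\rightharpoonup u\in T(x,p(x))$, and that the $u_n$ are distinct and different from $u$. Put $f(x,u)=0$, $f(x_n,u_n)=1/n$, and $f=+\infty$ elsewhere.

The sublevel sets of $f$ are closed and sequentially compact for $\tau\times w$, and $(x,u)$ is the unique solution. By Lemma 2.1, $(x_n,u_n)_n$ is α-approximating for the stated values of $\alpha$. □

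**First Case: condition (S) holds at every point.**

**Theorem 5.2.** *Assume (A1)–(A4), and (S) at every point. Let $p$ be any load, $\alpha\ge0$, and $f$ admissible with $m_p<\infty$. Then $(\mathrm{OPVIC})_p$ is strongly α-well-posed in the generalized sense, and strongly α-well-posed if its solution is unique. In particular, this holds under (A1)–(A3) when $A$ is strongly monotone in $u$, uniformly in $x$.*

*Proof.* Combine Propositions 3.1 and 5.1 i). □

For $p=0$ this contains [5, Theorem 5.3], for problems of finite value. The restriction $\alpha\le2\beta$, the uniform boundedness of $A$ and the subcontinuity of $H$ are removed, and $f$ need not be weakly lower semicontinuous.

**Second Case: condition (S) may fail.**

**Theorem 5.3.** *Let $X$ be metrizable, and assume (A1)–(A4) and one of the conditions i), ii) of Theorem 3.6. Then there is a dense $G_\delta$ set $\mathcal R\subseteq C(X,E^*)$, depending only on $A$ and $H$, with the following property.*

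*For every $p\in\mathcal R$, every $\alpha\ge0$ and every admissible $f$ with $m_p<\infty$, the problem $(\mathrm{OPVIC})_p$ has a solution and is strongly α-well-posed in the generalized sense. It is strongly α-well-posed whenever its solution is unique.*

*Proof.* Let $\mathcal R$ be the set of regular loads, and apply Theorem 3.6 and Proposition 5.1 i). □

**Theorem 5.4.** *For a metrizable space $X$ and a fixed $\alpha\ge0$, the following are equivalent:*

i) *$X$ is a C-space;*

ii) *the conclusion of Theorem 5.3 holds for every reflexive $E$ and all $A$, $H$ satisfying (A1)–(A4), and (U) at every point;*

iii) *for every Hilbert space $E$, every constant $A$ and every Hausdorff continuous $H$ with bounded range, there is a load $p$ with $\sup_x\|p(x)\|\le1/4$ such that $(\mathrm{OPVIC})_p$ is strongly α-well-posed for every admissible $f$ for which it has finite value and a unique solution.*

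*Proof.* Theorem 5.3 shows that i) implies ii). The data in iii) satisfy (A1)–(A4) and (U), so ii) implies iii). If i) fails, Propositions 4.2 and 5.1 ii) show that iii) fails for the data (4.1). □

**Remark 5.5.** The perturbation in Theorem 5.3 cannot be omitted. Let $X$ be a point, $A=0$, and $H$ the unit ball of $\ell^2$. Put $f(u)=\sum_nu_n^2/n^2$ on $H$ and $f=+\infty$ outside $H$. For $p=0$ the unique solution is $0$, while the unit vectors form an α-approximating sequence with no strongly convergent subsequence.

With lower-level objective $h=0$, these data satisfy the hypotheses of [5, Theorem 5.8]. The strong convergence stated there for convex lower-level problems therefore needs an additional hypothesis, such as (S), or a perturbation such as that of Theorem 5.3.
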